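# A Short Convergence Proof for Compressed Multi-Level Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a model along a chain of devices relieves their memory, but neighboring devices must then communicate at every iteration. The `SVFL-EF21` algorithm compresses these messages in both directions and still converges at the rate $\mathcal O(1/T)$. Its existing analysis builds a Lyapunov function with two weights per link and solves a system of inequalities for them. We give a direct proof of about one page. Over the whole trajectory, the triangle inequality bounds the gradient error by the size of the steps, and the descent inequality bounds the steps by the gradient error. These two estimates imply the theorem, with the same dependence on the compression parameter. The argument also extends to the variance-reduced version of the method.

## 1. Introduction

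Large neural networks are often trained with their layers placed on different workers, and the traffic between workers can dominate the cost of training. Compression reduces this traffic, but an error made at one level enters the input of the next.

The manuscript (Anonymous, n.d.), called *the source* below, addresses this difficulty with a penalty formulation and the error feedback method `SVFL-EF21`. Its main result, Theorem 3.7, is an $\mathcal O(1/T)$ bound on the averaged squared gradient mapping. The proof estimates squared errors level by level and combines them in a potential that must decrease at every iteration.

The theorem, however, concerns only a sum over iterations. We treat the square root of this sum as a norm and work with it directly, so no potential is needed.

### 1.1. Related Works

• **Error Feedback.** The contraction of the tracking error, which underlies our proof, is the basic observation behind `EF21` (Richtárik et al., 2021). Fatkhullin et al. (2021) analyze its proximal, bidirectional and variance-reduced versions through Lyapunov functions, and the source follows their approach. Recursions for unsquared errors were used for normalized `EF21` by Khirirat et al. (2024).

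• **Compression in Split Models.** Guarantees for other algorithms were obtained by Valdeira et al. (2024) for one level, and by Wang et al. (2022) and Kong et al. (2025) for pipelines. Lemma 4 of the last work bounds time-summed compression errors by time-summed increments, and is the closest precedent for our buffer estimates. For `SVFL-EF21` itself, we know of no proof other than that of the source.

• **Small-Gain Arguments.** Bounding two trajectories by each other is a classical idea in control (Zames, 1966), applied to decentralized optimization by Nedić et al. (2017). Estimates like our Lemma A.1 are standard and appear, for example, in the gradient tracking analysis of Xu et al. (2015). We claim no novelty for these tools.

### 1.2. Our Contributions

• **Direct Proof.** We derive the main theorem of the source from two scalar recursions and one descent inequality. This removes the $2(n-1)$ Lyapunov weights, the tuned parameters of Young's inequality, the feasibility conditions on both, and the lemmas imported from the `EF21` literature. We use no result of the source.

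• **Explicit Hypotheses.** We show that the assumption of bounded partial derivatives follows from the other hypotheses. We also show that one standing assumption of the source, not repeated in its theorem, cannot be dropped.

• **Stochastic Case.** One more recursion gives Theorem 4.2 of the source.

### 1.3. Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced operator norm. For a random vector $u$ and a real sequence $a=(a_t)_{t\ge0}$, we write
$$\|u\|_{\mathbb E}:=\big(\mathbb E\|u\|^2\big)^{1/2},\qquad |a|_T:=\Big(\sum_{t=0}^T a_t^2\Big)^{1/2}.$$
Both satisfy the triangle and Cauchy–Schwarz inequalities.

## 2. The `SVFL-EF21` Algorithm

Worker $i$ holds a model $F_i$ with parameters $x_i$ and input $z_i$, where $z_n$ is the fixed data. The unknown is $y=(x_1,\dots,x_n,z_1,\dots,z_{n-1})$. Let $P$ be the coordinate projection $Py=z=(z_1,\dots,z_{n-1})$, and put
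$$S:=\operatorname{Im}F_2\times\dots\times\operatorname{Im}F_n,\qquad Q:=\{y: Py\in S\}.$$
For penalties $\lambda_i>0$, the problem is
$$\min_{y\in Q}\Big[f(y):=F_1(x_1,z_1)+\sum_{i=2}^n\lambda_i\|F_i(x_i,z_i)-z_{i-1}\|^2\Big].$$

We handle all levels at once. Let $F(y):=(F_i(x_i,z_i))_{i=2}^n$, and let $J(y)$ be its Jacobian. Let $\Lambda$ multiply the block of $F_i$ by $2\lambda_i$, and set $\mu:=\|\Lambda\|=2\max_i\lambda_i$. Then
$$\nabla f(y)=\nabla F_1(y)+(P-J(y))^\top r(y),\qquad r(y):=\Lambda(Py-F(y)).\tag{1}$$

### 2.1. Algorithm Description

The method keeps two families of buffers, $\mathcal Z=(\mathcal Z_1,\dots,\mathcal Z_{n-1})$ and $\mathcal H=(\mathcal H_2,\dots,\mathcal H_n)$. Stacking lines 4–11 of Algorithm 1 of the source gives the following iteration.

> **Algorithm 1** (`SVFL-EF21`). For $t=0,1,\dots$:
> $$\begin{aligned}
> v^t&=\Lambda(\mathcal Z^t-F(y^t)),\\
> g^t&=\nabla F_1(y^t)+P^\top\mathcal H^t-J(y^t)^\top v^t,\\
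> y^{t+1}&=\operatorname{proj}_Q(y^t-\gamma g^t),\\
> \mathcal Z^{t+1}&=\operatorname{proj}_S\big(\mathcal Z^t+\mathcal C(z^{t+1}-\mathcal Z^t)\big),\\
> \mathcal H^{t+1}&=\mathcal H^t+\mathcal C(v^t-\mathcal H^t).
> \end{aligned}$$

The compressor $\mathcal C$ acts block by block, with fresh randomness at each call. We allow any square-integrable initial state, which includes the initialization of the source. By (1), $g^t$ is the exact gradient whenever $\mathcal Z^t=z^t$ and $\mathcal H^t=r(y^t)$.

## 3. Convergence Results

### 3.1. Assumptions

**Definition 3.1.** A compressor is *contractive* with parameter $\alpha\in(0,1]$ if $\mathbb E\|\mathcal C(u)-u\|^2\le(1-\alpha)\|u\|^2$ for every vector $u$.

Set $q:=\sqrt{1-\alpha}$. Summing over blocks and conditioning on the input gives $\|\mathcal C(u)-u\|_{\mathbb E}\le q\|u\|_{\mathbb E}$ for random stacked inputs as well.

**Assumption 1.** Each coordinate $F_{im}$ of each $F_i$ has an $L_{im}$-Lipschitz gradient.

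**Assumption 2.** Each $F_i$ with $i\ge2$ is piecewise linear or has a bounded image.

**Assumption 3.** The set $S$ is closed and convex, and $\inf_Qf>-\infty$.

All three are hypotheses of the source.

- Assumption 1 is its Assumption 3.3.
- Assumption 2 is its standing Assumption 3.5. Its Theorem 3.7 does not repeat this assumption, but the proof uses the constant of its Lemma 3.4, which is otherwise infinite. Appendix E shows that the statement is false without it.
- Assumption 3 is the setting of its Section 3.3. It is used there through nonexpansive projections and a finite initial gap.

We do not need to impose its Assumption 3.2 on bounded partial derivatives.

Put $\ell_i:=(\sum_mL_{im}^2)^{1/2}$. Let $D_i$ be the diameter of $\operatorname{Im}F_i$ when this is finite, and $0$ otherwise. Set $\rho:=\max_{i\ge2}\ell_iD_i$.

**Lemma 3.2.** *Under Assumptions 1 and 2, $M:=\sup_y\|J(y)\|$ is finite, $r$ is $\mu(1+M)$-Lipschitz, and $\nabla f$ is $L$-Lipschitz on $Q$ with*
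$$L:=\ell_1+\mu(1+M)^2+\mu\rho.$$

The proof of the main theorem uses Assumptions 1 and 2 only through this lemma.

### 3.2. Main Theorem

Stationarity is measured by the gradient mapping
$$\mathcal G_\gamma(y):=\frac1\gamma\Big(y-\operatorname{proj}_Q\big(y-\gamma\nabla f(y)\big)\Big).$$
Denote the errors of the two buffers by
$$a_t:=\|\mathcal Z^t-z^t\|_{\mathbb E},\qquad b_t:=\|\mathcal H^t-r(y^t)\|_{\mathbb E},$$
and define
$$\Delta:=\mathbb Ef(y^0)-\inf_Qf,\qquad K:=\frac{2\mu}{\alpha}\Big(1+2M+\frac4\alpha\Big),\qquad R:=\frac{b_0+\mu(M+4/\alpha)\,a_0}{\sqrt\alpha}.$$

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold, $\mathcal C$ is contractive, $y^0\in Q$, and $0<\gamma\le1/(L+2K)$. Then, for every $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^T\mathbb E\|\mathcal G_\gamma(y^t)\|^2\le\frac{9\Delta}{\gamma T}+\frac{32R^2}{T}=\mathcal O\Big(\frac1T\Big).$$

**Discussion.** This is Theorem 3.7 of the source with explicit constants. The largest admissible stepsize satisfies $1/\gamma=\mathcal O(L+\mu M/\alpha+\mu/\alpha^2)$. The initial errors $b_0^2$ and $a_0^2$ carry factors of order $\alpha^{-1}$ and $\alpha^{-3}$. These are the same powers of $\alpha$ as in Appendix C of the source.

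The bound of the source is finite only for $y^0\in Q$, but the rate does not depend on this condition. Since $y^1$ always lies in $Q$, the theorem can be applied from $t=1$, at the cost of the single term $\mathbb E\|\mathcal G_\gamma(y^0)\|^2/T$.

## 4. Stochastic Gradients

Suppose there are $N$ samples and $F_1=\sum_{j=1}^NF_{1j}$. Let $\Pi_j$ keep the coordinates of sample $j$ and set the others to zero, so that $\sum_j\Pi_j=I$. Define
$$\psi_j^t:=\big(\nabla F_{1j}(y^t)-J(y^t)^\top\Pi_jv^t,\ \ \Pi_jF(y^t)\big),\qquad\psi^t:=\sum_j\psi_j^t.$$

`SVFL-EF21-PAGE`, Algorithm 2 of the source, maintains a PAGE estimate (Li et al., 2021) $\tilde\psi^t=(\tilde\phi^t,u^t)$ of $\psi^t$, starting from $\tilde\psi^0=\psi^0$. Each block of $\tilde\psi^{t+1}$ is computed exactly with its own probability, which is at least $p>0$. Otherwise it is set to the corresponding block of
$$\tilde\psi^t+\frac N{\tau_t}\sum_{j\in I^t}(\psi_j^{t+1}-\psi_j^t),$$
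where $I^t$ is a fresh uniform batch of size $\tau_t\ge\tau\ge1$. (We correct evident index misprints in formulas (27)–(28) of the source.) In the updates of $y$ and $\mathcal H$, the vectors $g^t$ and $v^t$ are replaced by
$$\tilde g^t:=\tilde\phi^t+P^\top\mathcal H^t,\qquad\tilde v^t:=\Lambda(\mathcal Z^t-u^{t+1}).$$

**Assumption 4.** Each $F_{1j}$ has an $L_{1j}$-Lipschitz gradient.

**Theorem 4.1.** *Under the additional Assumption 4, Theorem 3.3 holds for `SVFL-EF21-PAGE` with $K$ and $R$ replaced by*
$$\tilde K:=2K+\frac{3\sigma}{\alpha}\Big(1+\frac{4\mu}\alpha\Big),\qquad\tilde R:=R+\frac{\sigma a_0}{\sqrt\alpha}\Big(1+\frac{4\mu}\alpha\Big),$$
*where $\sigma:=NL'\sqrt{(1-p)/(p\tau)}$ and $L':=L+M+\max_jL_{1j}$.*

**Discussion.** This gives the $\mathcal O(1/T)$ rate of Theorem 4.2 of the source. We have not optimized the dependence on $N$, $\tau$ and $p$.

## 5. Conclusion

The errors of `SVFL-EF21` form a cascade. The steps drive the error of $\mathcal Z$, and together they drive the error of $\mathcal H$. Each stage amplifies its input by at most $2/\alpha$ in the trajectory norm, and a small stepsize compensates for the total amplification. Variance reduction adds one stage and leaves the rest of the proof unchanged.

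## References

Anonymous. Communication-efficient multi-level vertical federated learning. Manuscript submitted to ICML, n.d.

Beck, A. *First-Order Methods in Optimization*. SIAM, 2017.

Fatkhullin, I., Sokolov, I., Gorbunov, E., Li, Z., and Richtárik, P. EF21 with bells & whistles: Six algorithmic extensions of modern error feedback. arXiv:2110.03294, 2021.

Khirirat, S., Sadiev, A., Riabinin, A., Gorbunov, E., and Richtárik, P. Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum. arXiv:2410.16871, 2024.

Kong, B., Huang, X., Xu, Y., Liang, Y., Wang, B., and Yuan, K. Clapping: Removing per-sample storage for pipeline parallel distributed optimization with communication compression. arXiv:2509.19029, 2025.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

Nedić, A., Olshevsky, A., and Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

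Richtárik, P., Sokolov, I., and Fatkhullin, I. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*, 2021.

Valdeira, P., Xavier, J., Soares, C., and Chi, Y. Communication-efficient vertical federated learning via compressed error feedback. arXiv:2406.14420, 2024.

Wang, J., Yuan, B., Rimanic, L., He, Y., Dao, T., Chen, B., Ré, C., and Zhang, C. Fine-tuning language models over slow networks using activation quantization with guarantees. In *NeurIPS*, 2022.

Xu, J., Zhu, S., Soh, Y. C., and Xie, L. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In *IEEE CDC*, 2015.

Zames, G. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11(2), 1966.

# Appendix

## A. Auxiliary Lemmas

We use three textbook facts about a nonempty closed convex set $Q$ (Beck, 2017):

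- The map $\operatorname{proj}_Q$ is nonexpansive.
- For all $w$ and all $y\in Q$, we have $\langle w-\operatorname{proj}_Qw,\ y-\operatorname{proj}_Qw\rangle\le0$.
- If $\nabla f$ is $L$-Lipschitz on $Q$, then $f(y')\le f(y)+\langle\nabla f(y),y'-y\rangle+\frac L2\|y'-y\|^2$ for $y,y'\in Q$.

**Lemma A.1.** *If nonnegative sequences satisfy $c_{t+1}\le qc_t+w_t$, where $q=\sqrt{1-\alpha}$, then*
$$|c|_T\le\frac{c_0}{\sqrt\alpha}+\frac2\alpha|w|_T.$$

*Proof.* Unrolling gives $c_t\le q^tc_0+\sum_{k\ge0}q^kw_{t-1-k}$, with $w_t:=0$ for $t<0$. Each delayed copy of $w$ has norm at most $|w|_T$. Now apply the triangle inequality, using $\sum_tq^{2t}=1/\alpha$ and $\sum_kq^k=(1+q)/\alpha\le2/\alpha$. □

## B. Main Lemma

*Proof of Lemma 3.2.* The Jacobian $J_i$ of $F_i$ is $\ell_i$-Lipschitz. If $F_i$ is piecewise linear, then $J_i$ is continuous and piecewise constant, hence constant. If $F_i$ has a bounded image, Taylor's formula gives the Landau-type bound
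$$\|J_i(w)h\|\le\|F_i(w+h)-F_i(w)\|+\ell_i/2\le D_i+\ell_i/2\qquad\text{for }\|h\|=1.$$
Thus $M<\infty$, and $r$ is $\mu(1+M)$-Lipschitz by its definition.

Next, let $\xi=\Lambda(w-F(y'))$ with $w\in S$. For each $i$, either $J_i$ is constant or the corresponding block of $\xi$ has norm at most $\mu D_i$. Different $F_i$ depend on disjoint groups of variables, so
$$\|(J(y')-J(y))^\top\xi\|\le\mu\rho\|y'-y\|.\tag{2}$$
For $y,y'\in Q$, formula (1) gives
$$\nabla f(y')-\nabla f(y)=\big[\nabla F_1(y')-\nabla F_1(y)\big]+(P-J(y))^\top\big(r(y')-r(y)\big)-\big(J(y')-J(y)\big)^\top r(y').$$
The three terms have norms at most $\ell_1$, $\mu(1+M)^2$ and $\mu\rho$ times $\|y'-y\|$, respectively. □

## C. Main Theorem

*Proof of Theorem 3.3.* Denote the step length and the gradient error by
$$s_t:=\|y^{t+1}-y^t\|_{\mathbb E},\qquad e_t:=\|g^t-\nabla f(y^t)\|_{\mathbb E}.$$
All expectations below are finite, because the updates grow at most linearly in $\|\cdot\|_{\mathbb E}$ and $f$ grows at most quadratically.

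**Step 1: the steps control the error.** Since $v^t-r(y^t)=\Lambda(\mathcal Z^t-z^t)$, we have $\|v^t-r(y^t)\|_{\mathbb E}\le\mu a_t$. Subtracting (1) from the definition of $g^t$ therefore gives
$$e_t\le b_t+\mu Ma_t.\tag{3}$$
The map $\operatorname{proj}_S$ is nonexpansive and fixes $z^{t+1}$, so contractivity yields
$$a_{t+1}\le q\|z^{t+1}-\mathcal Z^t\|_{\mathbb E}\le qa_t+s_t.\tag{4}$$
Likewise, $\|\mathcal H^{t+1}-v^t\|_{\mathbb E}\le q\|\mathcal H^t-v^t\|_{\mathbb E}\le qb_t+\mu a_t$. Passing from $v^t$ to $r(y^t)$ and then to $r(y^{t+1})$, we obtain
$$b_{t+1}\le qb_t+2\mu a_t+\mu(1+M)s_t.\tag{5}$$
Take $|\cdot|_T$ in (3), and apply Lemma A.1 first to (5) and then to (4):
$$|e|_T\le\frac{b_0}{\sqrt\alpha}+\mu\Big(M+\frac4\alpha\Big)|a|_T+\frac{2\mu}\alpha(1+M)|s|_T\le R+K|s|_T.\tag{6}$$

**Step 2: the error controls the steps.** As $y^t\in Q$, the projection inequality gives $\langle g^t,y^{t+1}-y^t\rangle\le-\|y^{t+1}-y^t\|^2/\gamma$. By smoothness and Cauchy–Schwarz,
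$$\mathbb Ef(y^{t+1})\le\mathbb Ef(y^t)+e_ts_t-\Big(\frac1\gamma-\frac L2\Big)s_t^2.$$
Sum over $t=0,\dots,T$ and insert (6):
$$\Big(\frac1\gamma-\frac L2\Big)|s|_T^2\le\Delta+|e|_T|s|_T\le\Delta+R|s|_T+K|s|_T^2.$$
Since $L/2+K\le1/(2\gamma)$, this implies $|s|_T^2\le2\gamma\Delta+2\gamma R|s|_T$. Hence
$$|s|_T\le\sqrt{2\gamma\Delta}+2\gamma R.\tag{7}$$

**Step 3: the gradient mapping.** By nonexpansiveness, $\operatorname{proj}_Q(y^t-\gamma\nabla f(y^t))$ lies within $\gamma\|g^t-\nabla f(y^t)\|$ of $y^{t+1}$. Thus $\|\mathcal G_\gamma(y^t)\|_{\mathbb E}\le s_t/\gamma+e_t$. Using (6), then $K\le1/(2\gamma)$, and then (7), we get
$$\Big(\sum_{t=0}^T\mathbb E\|\mathcal G_\gamma(y^t)\|^2\Big)^{1/2}\le\frac{3}{2\gamma}|s|_T+R\le3\sqrt{\frac{\Delta}{2\gamma}}+4R.$$
The square of the right-hand side is at most $9\Delta/\gamma+32R^2$. □

## D. Proof for the Stochastic Case

*Proof of Theorem 4.1.* Let $e_t$ now denote the error of $\tilde g^t$. Steps 2 and 3 use nothing about the direction except (6), so it suffices to prove (6) with $\tilde R$ and $\tilde K$.

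Inequality (4) is unchanged, and it gives $\|\mathcal Z^{t+1}-\mathcal Z^t\|_{\mathbb E}\le a_{t+1}+s_t+a_t\le2(a_t+s_t)$. Inequality (2) holds for $\xi=\Pi_jv^{t+1}$, because $\mathcal Z^{t+1}\in S$ and $\Pi_j$ does not increase the norm of any block. Splitting the difference as in Appendix B, we find
$$\|\psi_j^{t+1}-\psi_j^t\|_{\mathbb E}\le(L_{1j}+\mu\rho+\mu M^2+M)s_t+2\mu M(a_t+s_t)\le L'(a_t+s_t).$$

Set $d_t:=\|\tilde\psi^t-\psi^t\|_{\mathbb E}$ and $d^+_t:=d_{t+1}$. Conditionally on the past and on $\mathcal Z^{t+1}$, the batch increment has mean $\psi^{t+1}-\psi^t$ and variance at most $\frac N\tau\sum_j\|\psi_j^{t+1}-\psi_j^t\|^2$. The error of each block is reset to zero with probability at least $p$. Therefore
$$d_{t+1}^2\le(1-p)\Big(d_t^2+\frac{N^2L'^2}\tau(a_t+s_t)^2\Big).$$
Sum over $t$, use $d_0=0$, and apply Lemma A.1 to (4):
$$|d|_T\le|d^+|_T\le\sigma\big(|a|_T+|s|_T\big)\le\sigma\Big(\frac{a_0}{\sqrt\alpha}+\frac3\alpha|s|_T\Big).$$

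Finally, $\|\tilde g^t-g^t\|_{\mathbb E}\le d_t$ and $\|\tilde v^t-v^t\|_{\mathbb E}\le\mu(d_{t+1}+Ms_t)$. The right-hand side of (3) thus gains $d_t$, and that of (5) gains $2\mu(d_{t+1}+Ms_t)$. Since $4\mu M/\alpha\le K$, estimate (6) becomes
$$|e|_T\le R+2K|s|_T+\Big(1+\frac{4\mu}\alpha\Big)|d^+|_T\le\tilde R+\tilde K|s|_T.\qquad\square$$

## E. Assumption 2 Cannot Be Dropped

This example is not used in the proofs. It satisfies Assumptions 3.2 and 3.3 of the source, as well as our Assumption 3, yet the rate fails for every $\gamma>0$.

Take $n=3$, scalar variables, $\lambda_2=\lambda_3=\frac12$, and
$$F_1=\frac{z_1}{1+z_1^2},\qquad F_2=z_2^2,\qquad F_3=x_3.$$
Then $S=[0,\infty)\times\mathbb R$ and $\min_Qf=0$. Let $\mathcal C$ return its argument or $0$, each with probability $\frac12$, so that $\alpha=\frac12$. Start from $z_1^0=4$ and $z_2^0=x_3^0=2$, with the buffers initialized by compression as in the source.

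Fix $k\ge1$. Suppose the calls producing $\mathcal Z^0$ and $\mathcal Z_1^k$ return their arguments, and all other calls return $0$. Up to time $t$, this pattern has probability $16^{-(t+1)}$. Along it $\mathcal H^t=0$, and
$$z_1^{t+1}=z_1^t-\gamma F_1'(z_1^t),\qquad z_2^{t+1}=z_2^t\Big(1-2\gamma\big((z_2^t)^2-\mathcal Z_1^t\big)\Big).$$
Since $-1\le F_1'<0$ on $(1,\infty)$, the sequence $z_1^t$ increases to infinity and satisfies $z_1^t\le4+\gamma t$.

Put $w:=z_1^k$. Then $\mathcal Z_1^t=4$ for $t<k$ and $\mathcal Z_1^t=w$ for $t\ge k$. Hence $z_2^k=2$ and $z_2^{k+1}=2+4\gamma(w-4)$. Choose $k$ so large that the latter exceeds $\theta:=\max\{\sqrt{2w},\,2/\gamma\}\ge2$.

For $|u|\ge\theta$ we have $2\gamma(u^2-w)-1\ge\gamma u^2-1\ge|u|$. By induction, $|z_2^{t+1}|\ge|z_2^t|^2$ for $t>k$, and so $|z_2^t|\ge2^{2^{t-k-1}}$.

For large $t$, the derivative $\partial_{z_1}f=F_1'(z_1)+z_1-z_2^2$ is negative at $y^t$, so the projection is inactive in this coordinate. Consequently,
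$$\mathbb E\|\mathcal G_\gamma(y^t)\|^2\ge16^{-(t+1)}\Big(2^{2^{t-k}}-4-\gamma t\Big)^2,$$
and $\frac1T\sum_{t=0}^T\mathbb E\|\mathcal G_\gamma(y^t)\|^2\to\infty$.
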